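\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\lexmin}{lex\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ut}{\underline{t}}
\newcommand{\assume}[2]{\par\smallskip\noindent(A#1) \textit{#2}\par\smallskip\noindent}

\begin{document}

\title{Prioritized Inverse Kinematics: Limits of Weighted-Sum Trajectories at Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strict task priorities are often replaced by a weighted sum. We study whether the resulting trajectories approach prioritized ones at singularities, for time-invariant real analytic tasks, in continuous time and with sampling period $h$. Let $w_1\ge\dots\ge w_l$ be the task weights, and give the joint velocity weight one. If all consecutive weight ratios diverge, $hw_1\to0$, and the joint trajectories are bounded, then the task trajectories converge along subsequences to motions with lexicographically optimal velocities, down to and including the first level that may be singular. Under a generic finiteness condition on the singularities, the joint trajectories also converge along subsequences. No weaker condition on $hw_1$ works for all such tasks. We then determine what replaces the prioritized motion when the last task conflicts with the others at a definite fold and $h^2w_l\to0$. Priority survives below a sharp threshold for $hw_l$. If $hw_l\to\infty$ and the sampling instants and initial configuration are slightly random, then the task trajectories of a nonredundant system converge in probability, near the fold, to an explicit reflected motion. This motion does not depend on the priorities, and it can leave an error in the highest priority task that does not vanish with $h$.
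\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{robot} with several tasks must decide what to give up when they conflict. The prioritized inverse kinematics (PIK) decides by minimizing the task residuals in lexicographical order \cite{Nakamura}\cite{Siciliano}. A common substitute minimizes a weighted sum of the squared residuals. At a fixed configuration, the substitute converges to the PIK solution as the weight ratios grow, as in the classical method of weighting \cite{VanLoan}. But a robot executes a trajectory, and near a singular configuration the convergence is not uniform, because the PIK solution can be discontinuous and unbounded there \cite{Chiaverini}. These configurations cannot be left out of the analysis. Wherever the stacked Jacobian has full row rank, all tasks are executed exactly and priority plays no role.

Antonelli \cite{Antonelli} and, in discrete time, Falco and Natale \cite{Falco} analyzed closed-loop inverse kinematics under rank assumptions. An and Lee studied nonsmooth PIK solutions in \cite{AnNonsmooth}. In \cite{An} they proved existence, task convergence, stability, and convergence of sampled trajectories by confining the motion to a nonsingular configuration space. Bouyarmane and Kheddar \cite{Bouyarmane} approximated priorities by weights and studied the stability of the weighted controller. However, as pointed out in the introduction of \cite{An}, the convergence of weighted joint trajectories to prioritized ones remained unproved. Sugihara \cite{Sugihara} and Pfeiffer et al.\ \cite{Pfeiffer} addressed the numerical instability caused by unreachable or conflicting targets by modifying the solver. To our knowledge, the limit motion of the unmodified solver has not been identified.

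This paper treats the question raised in \cite{An} at singularities, in both continuous and discrete time. Section II defines prioritized trajectories and states the problem. Section III proves subsequential convergence when the product of the sampling period and the largest weight tends to zero. It does so for the task trajectories of every analytic mechanism down to the first singular level, and for the joint trajectories under a generic finiteness condition. It also shows that the condition on the product is necessary. Section IV considers slower sampling when the last task conflicts with the others at a definite fold. The joints can then oscillate with vanishing amplitude but nonvanishing quadratic variation, which adds a term to the limit equation. Section V identifies this term under random sampling for nonredundant systems and for planar arms. The resulting loss of priority occurs even if the higher tasks are imposed as exact constraints at every sample. Section VI concludes.

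Several ideas are adapted from other fields. Stratifications were used to obtain chain rules along curves in nonsmooth optimization \cite{Davis}. Corrections caused by fast oscillations are familiar from strongly constrained mechanical systems \cite{Bornemann}, and the central flows of Cohen et al.\ \cite{Cohen} model unstable gradient descent through an oscillation covariance. Our comparison of volume growth with the number of preimages is related to Ruelle's folding entropy \cite{Ruelle}.

\section{Prioritized Inverse Kinematics}

\subsection{PIK Solution and Weighted Solution}

For $a\in\overline{1,l}=\{1,\dots,l\}$, let $f_a:\R^n\to\R^{m_a}$ be the $a$-th forward kinematic function, $J_a=Df_a$ its Jacobian, and $p_a$ the desired task trajectory. We use the reference
\begin{equation*}
r_a(t,q)=\dot p_a(t)+k_a(p_a(t)-f_a(q)),\qquad k_a\ge0.
\end{equation*}
It depends on $q$ only through $f_a(q)$, so we also regard it as a function of time and task position. The symbols $f,J,p,r$ denote the stacks over $a\in\overline{1,l}$, and $m=m_1+\dots+m_l$. Throughout, we assume that
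\assume{1}{$f$ is real analytic, $m\le n$, and $p\in C^1[0,\infty)$.}
The joint velocity is treated as one more task, with $f_{l+1}(q)=q$, $J_{l+1}=I$, and $r_{l+1}=0$. The \emph{PIK solution} $u_\infty(t,q)$ is the unique solution of
\begin{equation*}
\lexmin_{v\in\R^n}\big(\|r_1-J_1v\|,\dots,\|r_{l+1}-J_{l+1}v\|\big).
\end{equation*}
For weights $w_1\ge\dots\ge w_l\ge w_{l+1}=1$, the \emph{weighted solution} $u_w(t,q)$ is the unique minimizer of
\begin{equation}\label{eq:cost}
\sum_{a=1}^{l+1}w_a\|r_a-J_av\|^2.
\end{equation}
We put $\varepsilon(w)=\max_{a\le l}w_{a+1}/w_a$.

\subsection{Prioritized Trajectories}

Let $F_a=(f_1,\dots,f_a)$ and $\bar J_a=DF_a$. Let $\Sigma_a$ be the closed set on which $\bar J_a$ does not have full row rank, and let $N_a$ be the orthogonal projector onto $\ker\bar J_a$. We set $\Sigma_0=\emptyset$ and $N_0=I$. Then $\Sigma_{a-1}\subset\Sigma_a$, and $N_a$ is continuous outside $\Sigma_a$.

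The equation $\dot q=u_\infty(t,q)$ need not have a solution after a singularity is reached. The usual existence theorems for discontinuous equations do not apply, since $u_\infty$ need not be locally bounded. We therefore read the equation in task coordinates. A continuous $q:[0,T]\to\R^n$ is a \emph{prioritized trajectory} if, for every $a\in\overline{1,l+1}$, the function $f_a\circ q$ is locally Lipschitz on $\{t\mid q(t)\notin\Sigma_{a-1}\}$ and
\begin{equation}\label{eq:def}
\frac{d}{dt}f_a(q(t))=J_a(q(t))\,u_\infty(t,q(t))
\end{equation}
almost everywhere (a.e.) on this set.

Outside $\Sigma_l$, this is the classical equation $\dot q=u_\infty$. On $\Sigma_a\setminus\Sigma_{a-1}$, the first $a-1$ tasks are executed exactly and the $a$-th has the least residual that they permit. We cannot also require \eqref{eq:def} for the tasks below. For example, take $f=(-\|q\|^2,q_1)$ on $\R^2$, $r=(1,1)$, and $q(0)=0$. The equation for the first task forces $q\equiv0$, although $J_2u_\infty=1$ there.

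\subsection{Problem Statement}

A \emph{weighted trajectory with sampling period $h>0$} is a continuous, piecewise linear solution of
\begin{equation}\label{eq:euler}
\dot q(t)=u_w(\ut,q(\ut)).
\end{equation}
Here $\ut$ is the last point not exceeding $t$ in a partition $0=t_0<t_1<\cdots$ of $[0,\infty)$ with mesh at most $h$. Continuous time is the case $h=0$, in which $\ut=t$ and \eqref{eq:euler} is an ordinary differential equation. We consider weighted trajectories $q^j:[0,T]\to\R^n$ with weights $w^j$ and sampling periods $h_j$ such that
\assume{2}{$\varepsilon(w^j)\to0$ and $h_j\to0$ as $j\to\infty$.}
The problem is to decide whether $q^j$ has limits and whether they are prioritized trajectories.

Norms are Euclidean, and $\sr(\cdot)$ is the spectral radius. The letters $C,c$ denote positive constants that do not depend on $j$, the weights, or the partition. Time always ranges over a fixed bounded interval.

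Call a set \emph{definable} if it is described by a first-order formula in polynomials and restrictions of analytic functions to closed balls. We use two standard properties of these sets, the $C^1$ cell decomposition and uniform finiteness.

\begin{lemma}[{\cite[Section 4]{DriesMiller}}]\label{lem:tame}
Let $Z\subset\R^M\times\R^n$ be definable.
\begin{enumerate}
\item There are finite partitions of $Z$ and $\R^M$ into embedded $C^1$ manifolds such that the projection maps each piece of $Z$ submersively onto a piece of $\R^M$.
\item The number of isolated points of $\{q\mid(y,q)\in Z\}$ is bounded independently of $y\in\R^M$.
\end{enumerate}
\end{lemma}

\section{Continuous Time and Fast Sampling}

\subsection{Residual Estimates}

Fix $a\in\overline{1,l+1}$ and a compact set $\Theta$ disjoint from $\Sigma_{a-1}$. No rank condition is imposed on the tasks $a,\dots,l$. For $q\in\Theta$, write $u=u_w(t,q)$, $d_b=r_b-J_bu$, and $\varepsilon=\varepsilon(w)$.

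Call $v$ \emph{admissible} if $J_bv=r_b$ for all $b<a$. The admissible vector of least norm satisfies $\|v\|\le C\|r\|$. Comparing it with $u$ in \eqref{eq:cost} gives
\begin{equation}\label{eq:energy}
\sum_{b=1}^{l+1}w_b\|d_b\|^2\le Cw_a\|r\|^2,
\end{equation}
whatever the vector $r\in\R^m$. Since our reference is bounded on $\Theta$,
\begin{equation}\label{eq:bounds}
\begin{aligned}
\|d_b\|&\le C\sqrt\varepsilon\quad(b<a),&\|d_a\|&\le C,\\
w_b\|d_b\|&\le Cw_a\sqrt\varepsilon\quad(b>a),&\|u\|&\le C\sqrt{w_a}.
\end{aligned}
\end{equation}
The normal equation of \eqref{eq:cost} is $\sum_bw_bJ_b^Td_b=0$. Multiplying it by $N_{a-1}$ removes the terms with $b<a$, so
\begin{equation}\label{eq:stationary}
\|N_{a-1}J_a^Td_a\|\le C\sqrt\varepsilon.
\end{equation}
For admissible $v$, its inner product with $u-v$ gives $\sum_bw_b\|d_b\|^2=\sum_{b\ge a}w_b\langle d_b,r_b-J_bv\rangle$. Hence
\begin{equation}\label{eq:dissipation}
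\sum_{b=1}^{l+1}\frac{w_b}{w_a}\|d_b\|^2\le\langle d_a,r_a-J_av\rangle+C\sqrt\varepsilon\,(1+\|v\|).
\end{equation}
Along $q^j$, we write $u^j(t)$ and $d_b^j(t)$ for the values of $u$ and $d_b$ at $(\ut,q^j(\ut))$.

\subsection{Convergence of Task Trajectories}

We first prove a chain rule that does not require a differentiable joint trajectory. Let $y$ be a Lipschitz curve in the target space of $F_a$. We claim that, for a.e.\ $t$,
\begin{equation}\label{eq:chain}
\dot y(t)\in\operatorname{Im}\bar J_a(q)\quad\text{for all }q\in\Theta\cap F_a^{-1}(y(t)).
\end{equation}
Apply Lemma \ref{lem:tame} to the graph $\{(F_a(q),q)\}$ over a closed ball containing $\Theta$. For each piece $Y$ of the target, the set $y^{-1}(Y)$ has countably many isolated points. At any other point of $y^{-1}(Y)$ where $y$ is differentiable, $\dot y(t)$ is tangent to $Y$. It therefore lifts to a vector $(\dot y(t),v)$ tangent to the graph at $(y(t),q)$. This means $\dot y(t)=\bar J_a(q)v$, which proves \eqref{eq:chain}.

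Assume that
\assume{3}{all $q^j$ take values in one compact set $\Theta$.}
Suppose that $\Theta\cap\Sigma_{a-1}=\emptyset$ and $h_jw_a^j\to0$, and let $y^j=F_a\circ q^j$. By \eqref{eq:bounds}, $q^j(t)-q^j(\ut)\to0$ uniformly, and for $b\le a$
\begin{equation}\label{eq:taskvelocity}
\dot y_b^j(t)=r_b(\ut,q^j(\ut))-d_b^j(t)+O(h_jw_a^j).
\end{equation}
Thus the $y^j$ have a common Lipschitz constant, and a subsequence converges uniformly to a Lipschitz curve $y$. Along $y$ we have $\dot y_b=r_b$ for $b<a$. Also, $d_a^j$ converges weakly in $L^2$ to $d=r_a-\dot y_a$.

We show that this convergence is strong. Fix $t$ at which \eqref{eq:chain} and the equations $\dot y_b=r_b$ for $b<a$ hold. Every subsequence of $q^j(\ut)$ has a further subsequence converging to some $q\in\Theta$ with $F_a(q)=y(t)$. Choose $v$ with $\bar J_a(q)v=\dot y(t)$. Then $v$ is admissible at $(t,q)$, and $r_a-J_av=d(t)$. Since $q\notin\Sigma_{a-1}$, there are $v^j\to v$ that are admissible at $(\ut,q^j(\ut))$. Applying \eqref{eq:dissipation} to them, we conclude that
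\begin{equation*}
\limsup_{j\to\infty}\big(\|d_a^j(t)\|^2-\langle d_a^j(t),d(t)\rangle\big)\le0.
\end{equation*}
These functions are uniformly bounded. Fatou's lemma and weak convergence give $\limsup_j\int\|d_a^j\|^2\le\int\|d\|^2$. Therefore $d_a^j\to d$ and $\dot y^j\to\dot y$ in $L^2$.

Pass to a subsequence with $d_a^j\to d$ a.e. For a.e.\ $t$ and every cluster point $q$ of $q^j(t)$, \eqref{eq:stationary} yields $N_{a-1}J_a^Td(t)=0$ at $q$. This is the optimality condition for the vector $v$ above to minimize $\|r_a-J_av\|$ among admissible vectors. Consequently,
\begin{equation}\label{eq:tasklimit}
\dot y(t)=\bar J_a(q)\,u_\infty(t,q).
\end{equation}

\subsection{Convergence of Joint Trajectories}

Joint speeds can diverge near singularities. To exclude jumps in the limit, assume that
\assume{4}{for every $a\in\overline{1,l}$, each fiber of $F_a$ meets $\Sigma_a\setminus\Sigma_{a-1}$ in an at most countable set.}
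This condition is generic, by the usual multijet count. Let $M=m_1+\dots+m_a$, and add to $f$ a polynomial map $P$ of degree at most $2m+1$. By Hermite interpolation, $P$ can prescribe the values and Jacobians of $F_a$ at any $M+1$ distinct points. Requiring equal values and deficient ranks at these points defines a finite union of manifolds of codimension at least
\begin{equation*}
M^2+(M+1)(n-M+1)=(M+1)n+1.
\end{equation*}
The points have only $(M+1)n$ coordinates. Hence, for almost every $P$, no fiber of the perturbed $F_a$ contains $M+1$ singular points.

Suppose that (A3) and (A4) hold and $h_jw_1^j\to0$. By \eqref{eq:bounds} with $a=1$, the lengths of the individual steps tend to zero. We prove that $(q^j)$ is equicontinuous. Otherwise, along a subsequence, there are closed intervals $I_j$ with $|I_j|\to0$ such that the diameters of $q^j(I_j)$ are bounded away from zero. We show by induction on $a\in\{0,\dots,l\}$ that, after passing to subsequences and subintervals with the same property, all $q^j(I_j)$ lie in a compact set disjoint from $\Sigma_a$.

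This holds for $a=0$. Suppose it holds for $a-1$. A subsequence of $q^j(I_j)$ converges in the Hausdorff metric to a compact connected set $Z$ of positive diameter, disjoint from $\Sigma_{a-1}$. By \eqref{eq:taskvelocity}, the curves $F_a\circ q^j$ have a common Lipschitz constant on $I_j$, so $F_a$ is constant on $Z$. Since $Z$ is uncountable, (A4) gives a point of $Z\setminus\Sigma_a$. Take a closed ball about this point that misses $\Sigma_a$ and has radius $\delta<\operatorname{diam}(Z)/3$. For large $j$, the arc $q^j(I_j)$ comes within $\delta/2$ of the center and is not contained in the ball. It therefore has a subarc of diameter at least $\delta/2$ in the ball. This completes the induction.

Once the arcs stay away from $\Sigma_l$, \eqref{eq:bounds} with $a=l+1$ bounds $\dot q^j$ on $I_j$. This contradicts $|I_j|\to0$. Thus $(q^j)$ is relatively compact in the uniform norm.

Let $q$ be a uniform limit. The argument of Section III-B applies on every compact interval on which $q(t)\notin\Sigma_{a-1}$, and now $q(t)$ is the only cluster point. Hence \eqref{eq:tasklimit} is \eqref{eq:def}, and $q$ is a prioritized trajectory.

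\subsection{Necessity of Fast Sampling}

On $\R^2$ with coordinates $(x,z)$, consider the outputs
\begin{equation}\label{eq:example}
x+z^2/2\qquad\text{and}\qquad-z^2/2
\end{equation}
with constant references $0$ and $\rho>0$ and with weights $w'$ and $w''$, respectively. Put $\alpha=w'/(1+w')$. Direct minimization gives
\begin{equation*}
u_z=-\frac{w''\rho z}{1+(w''+\alpha)z^2},\qquad u_x=-\alpha zu_z.
\end{equation*}
Use the uniform partition with step $h$, where $hw''\rho>2$. Start at $x=0$ and
\begin{equation*}
z^2=\frac{hw''\rho/2-1}{w''+\alpha}.
\end{equation*}
Each step changes $z$ to $-z$, so $u_x=2\alpha z^2/h$ at every sample. Let $h\to0$, $w',w''\to\infty$, and $hw''\to\kappa\in(2/\rho,\infty]$. The trajectories converge uniformly to
\begin{equation}\label{eq:drift}
z(t)=0,\qquad x(t)=(\rho-2/\kappa)\,t.
\end{equation}
The first output drifts, although its reference is zero and $u_\infty=0$ on $\{z=0\}$.

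Now let (A2) hold and suppose that $h_jw_1^j\to\kappa\in(0,\infty]$ along a subsequence. Add joints $z'=(z'_2,\dots,z'_l)$ and define
\begin{equation*}
f_1=\Big(x+\frac{z^2}{2},\,-\frac{z^2+\|z'\|^2}{2}\Big),\qquad f_b=z'_b\quad(b\in\overline{2,l}),
\end{equation*}
with $r_1=(0,\rho)$, $\rho>2/\kappa$, and $r_b=0$. The set $\Sigma_a$ is given by $z=0$ and $z'_b=0$ for $b>a$. The map $F_a$ is injective on it, so (A4) holds. The plane $z'=0$ is invariant and carries the preceding example with $w'=w''=w_1^j$. The limit \eqref{eq:drift} violates \eqref{eq:def} for the first task.

The following theorem collects the results of this section.

\begin{theorem}\label{thm:fast}
Assume (A1) and (A2).
\begin{enumerate}
\item Let (A3) hold with $\Theta\cap\Sigma_{a-1}=\emptyset$, and let $h_jw_a^j\to0$. Every subsequence has a further subsequence along which $F_a\circ q^j$ converges uniformly to a Lipschitz curve $y$, the derivatives converge in $L^2$, and \eqref{eq:tasklimit} holds for a.e.\ $t$ and every cluster point $q$ of $q^j(t)$.
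\item Let (A3) and (A4) hold, and let $h_jw_1^j\to0$. Then $(q^j)$ is relatively compact in the uniform norm, and every limit is a prioritized trajectory. For every $f$, (A4) holds for $f+P$ for almost every polynomial map $P$ of degree at most $2m+1$.
\item If $h_jw_1^j\not\to0$, then there are $l$ tasks of degree at most two satisfying (A4), constant references, and convergent initial values for which a subsequence of uniformly sampled weighted trajectories converges uniformly to a trajectory that is not prioritized.
\end{enumerate}
\end{theorem}

Part 1 with $a=1$ needs no assumption on the singularities. In continuous time, the conditions on $h_j$ are void. For the geometric weights $w_a=\beta^{\,l+1-a}$, the condition in parts 2 and 3 reads $h\beta^l\to0$, so it becomes stricter with each added task.

\begin{corollary}
Let (A1) and (A4) hold, and let $f$ be $2\pi$-periodic in every joint variable. Then a prioritized trajectory exists on every interval $[0,T]$ from every initial configuration.
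\end{corollary}
\begin{proof}
Take $h_j=0$ and $\varepsilon(w^j)\to0$. Each $u_{w^j}$ is bounded, so $q^j$ exists on $[0,T]$. The proof of equicontinuity works without (A3), because the arcs can be shortened to diameter at most one and translated by periods into a fixed compact set. Equicontinuity then implies (A3), and Theorem \ref{thm:fast} applies.
\end{proof}

\section{Slow Sampling}

The example \eqref{eq:example} used specially chosen initial values. We now show that its mechanism is present at every conflict of the following kind, and that it is typical when $hw_l$ is large.

\subsection{Fold Conflicts}

Assume that there is a configuration $q^*\notin\Sigma_{l-1}$ such that
\assume{5}{$J(q^*)$ has rank $m-1$, and $-\nu_*^TD^2f(q^*)$ is positive definite on $\ker J(q^*)$ for some $\nu_*\in\ker J(q^*)^T$.}
We call $q^*$ a \emph{definite fold}. The last block of $\nu_*$ is nonzero because $q^*\notin\Sigma_{l-1}$.

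Take $m-1$ components of $f$ with independent differentials as parameters, and apply the Morse lemma with parameters to $\nu_*^Tf$. We obtain a smooth function $s$ near $f(q^*)$, with $\nabla s\ne0$, such that $\phi=s\circ f$ is the sum of the squares of $n-m+1$ local coordinates. Near $q^*$, therefore, $\Sigma=\Sigma_l$ is the manifold $\{\phi=0\}$, the map $f$ embeds it in $\{s=0\}$, and the locally attainable task positions form the side $\{s\ge0\}$.

Multiply $s$ by a positive function so that $\nu=-\nabla s=(\nu_1,\dots,\nu_l)$ satisfies $\|\nu_l\|=1$ on $\{s=0\}$. On $\Sigma$, define
\begin{equation*}
\rho=\nu^Tr,\qquad\nu^0=(0,\dots,0,\nu_l),\qquad H=-\nu^TD^2f|_{\ker J},
\end{equation*}
and let $\Lambda$ be the largest eigenvalue of the positive definite form $H$. The number $\rho$ is the rate at which the reference pushes out of the attainable set. Since $\operatorname{Im}J=\nu^\perp$,
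\begin{equation}\label{eq:pikfold}
Ju_\infty=r-\rho\nu^0\quad\text{on }\Sigma.
\end{equation}

The Hessian $D^2\phi$ agrees with $H$ on $\ker J$, so $D^2\phi+CJ^TJ$ is positive definite at $q^*$ for large $C$. Let $\Theta$ be a small closed ball about $q^*$, and let $\Theta'$ be the concentric ball of twice the radius. We choose the radius so that $\Theta'$ misses $\Sigma_{l-1}$, the preceding description holds on $\Theta'$, and
\begin{equation}\label{eq:convex}
D^2\phi(q')(v,v)\ge2c\|v\|^2-C\|J(q)v\|^2
\end{equation}
for all $q,q'\in\Theta'$ and $v\in\R^n$.

From now on, the trajectories start in $\Theta$ and are stopped on reaching $\partial\Theta$. After stopping we put $u^j=0$ and $d^j=0$, where $d^j=(d_1^j,\dots,d_l^j)$. Assume that
\assume{6}{$h_j^2w_l^j\to0$.}
By \eqref{eq:bounds} with $a=l$, the lengths of the individual steps then tend to zero. Without (A6) this can fail: in \eqref{eq:example}, the step from $z=(w'')^{-1/2}$ has length of order $h\sqrt{w''}$.

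\subsection{Limit Equation}

Define
\begin{equation*}
\Gamma^j(t)=2(t-\ut)\,u^j(t)u^j(t)^T.
\end{equation*}
Its integral over a full step $\Delta q$ is $\Delta q\Delta q^T$. For a bilinear map $A$, let $A[\Gamma]$ be the linear function of the symmetric matrix $\Gamma$ with $A[vv^T]=A(v,v)$.

By \eqref{eq:bounds}, $Ju$ is bounded at the samples, and so is $\nabla\phi^Tu=-\nu^TJu$. Put $y^j=f\circ q^j$ and $\phi^j=\phi\circ q^j$. Integrating second derivatives along a step and using \eqref{eq:convex}, we obtain before stopping
\begin{align}
\dot y^j&=r-d^j+\tfrac12D^2f[\Gamma^j]+o(1)(1+\tr\Gamma^j),\label{eq:taylor}\\
c\tr\Gamma^j&\le\dot\phi^j+C.\label{eq:qv}
\end{align}
Here $r$ and $D^2f$ are evaluated at $(t,q^j(t))$, and $o(1)$ is uniform.

The sequence $(q^j)$ is equicontinuous. If not, take $I_j$ and a Hausdorff limit $Z$ of positive diameter as in Section III-C. Joint speeds are bounded near any point outside $\Sigma$, so the subarc argument gives $Z\subset\Sigma$. Then $\phi^j\to0$ uniformly on $I_j$. By \eqref{eq:taylor} and \eqref{eq:qv}, the length of $y^j$ on $I_j$ tends to zero. Thus $f$ is constant on $Z$, contrary to its injectivity on $\Sigma$.

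Let $q$ be a uniform limit and $y=f\circ q$. We work before the first time at which $q$ reaches $\partial\Theta$. Along a further subsequence, $d^j$ converges weakly to a bounded function $d$. By \eqref{eq:qv}, we may also assume that $\Gamma^jdt$ converges weakly to a positive semidefinite matrix measure $\Gamma$.

On the open set of times with $q\notin\Sigma$, the estimates \eqref{eq:bounds} and Theorem \ref{thm:fast} with $a=l+1$ give $d=0$, $\Gamma=0$, and $\dot q=u_\infty$. In particular, $\dot y=r$ there. So the continuous nonnegative function $\phi\circ q$ has a bounded derivative wherever it is positive, and hence is Lipschitz. Now \eqref{eq:qv} shows that $\Gamma$ has a bounded density, again denoted by $\Gamma$. Since
\begin{equation*}
\tr\big(J(q)\Gamma^jJ(q)^T\big)\le Ch_j+o(1)\tr\Gamma^j,
\end{equation*}
we have $J(q)\Gamma=0$.

By \eqref{eq:bounds} and \eqref{eq:stationary}, $d_b=0$ for $b<l$ and $N_{l-1}J_l^Td_l=0$. On $\Sigma$, the kernel of $N_{l-1}J_l^T$ is spanned by $\nu_l$. Thus $d=\sigma\nu^0$ for a bounded scalar function $\sigma$, and \eqref{eq:taylor} becomes
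\begin{equation}\label{eq:limit}
\dot y=r-\sigma\nu^0+\tfrac12D^2f[\Gamma].
\end{equation}
Call $t$ a \emph{contact time} if $q(t)\in\Sigma$. At a.e.\ contact time, the derivative of $s\circ y$ vanishes, which gives
\begin{equation}\label{eq:balance}
\rho=\sigma+\tfrac12H[\Gamma].
\end{equation}
The conflict is thus shared between a residual $\sigma$ of the last task and an oscillation $\Gamma$, which can act on every task. If $\Gamma=0$, then \eqref{eq:limit} agrees with \eqref{eq:pikfold} at contact, and $q$ is a prioritized trajectory.

\subsection{Threshold for Priority}

Suppose that $\limsup_jh_jw_l^j\le\kappa<\infty$. Let $\chi$ be a weak limit of the bounded functions $\|u^j\|^2/w_l^j$. On each step, the mean of $\tr\Gamma^j$ is at most $h_j\|u^j\|^2$. Therefore $\tr\Gamma\le\kappa\chi$.

At a contact time, apply \eqref{eq:dissipation} with $a=l$ to admissible vectors converging to $u_\infty(t,q(t))$. By \eqref{eq:pikfold},
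\begin{equation*}
\limsup_{j\to\infty}\Big(\|d_l^j\|^2+\frac{\|u^j\|^2}{w_l^j}-\rho\langle d_l^j,\nu_l\rangle\Big)\le0.
\end{equation*}
Integrate over any measurable set of contact times, and use Fatou's lemma and weak lower semicontinuity of the norm. This gives $\sigma^2+\chi\le\rho\sigma$ a.e.\ at contact. With \eqref{eq:balance},
\begin{equation*}
\rho-\sigma=\tfrac12H[\Gamma]\le\tfrac12\Lambda\tr\Gamma\le\tfrac12\kappa\Lambda\sigma(\rho-\sigma).
\end{equation*}
If $\Gamma\ne0$, then $\rho-\sigma>0$, and hence $\kappa\Lambda\rho>\kappa\Lambda\sigma\ge2$.

The constant $2$ cannot be increased. Indeed, regard the two outputs in \eqref{eq:example} as two tasks. Then $\Lambda=1$, and \eqref{eq:drift} has $\Gamma\ne0$ whenever $\kappa\rho>2$.

\subsection{Random Sampling}

Above the threshold, exceptional trajectories can still avoid oscillation. One such trajectory is $z\equiv0$ in \eqref{eq:example}. To describe typical trajectories, assume that $h_j>0$ and
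\assume{7}{$t_{k+1}-t_k=h_j\theta_k$, where the $\theta_k$ are independent with a fixed bounded density on $[1/2,1]$, and $q^j(0)$ is independent of them with a density on $\Theta$ bounded by $\exp(C/h_j)$.}
The density of $\theta_k$ may be supported on an arbitrarily short fixed interval, and the uncertainty of $q^j(0)$ may be exponentially small. We realize all $q^j$ on one probability space. We prove that $h_jw_l^j\to\infty$ implies
\begin{equation}\label{eq:noresidual}
\E\int_0^T\|d_l^j(t)\|\,dt\to0.
\end{equation}
The proof shows that a residual of order one forces either a long step or a strongly expanding step, and that both are rare.

\subsubsection{Stiffness}

For every $\delta>0$ there is $c_\delta>0$ such that, at every point of $\Theta$,
\begin{equation}\label{eq:stiff}
\begin{gathered}
\varepsilon(w)\le c_\delta,\quad\|d_l\|\ge\delta,\quad\|u\|\le c_\delta\sqrt{w_l}\\
\Longrightarrow\quad\sr(D_qu_w)\ge c_\delta w_l.
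\end{gathered}
\end{equation}
Suppose not. Then there is a sequence of weights and points with $\varepsilon(w)\to0$, $q\to\bar q$, $\|d_l\|\ge\delta$, $\|u\|=o(\sqrt{w_l})$, and $\sr(D_qu_w)=o(w_l)$.

Let $W=\operatorname{diag}(w_1I_{m_1},\dots,w_lI_{m_l})$ and $\mu=W(r-Ju)$. The normal equation is $u=J^T\mu$. Since $\|\mu_l\|\le Cw_l$ and $\bar J_{l-1}$ has full row rank, $\|\mu\|\le Cw_l$. Along a subsequence, $\mu/w_l$ converges to a vector of $\ker J(\bar q)^T$ whose last block has norm at least $\delta$. So $\bar q\in\Sigma$ and $\mu/w_l\to\bar\sigma\nu$ with $\bar\sigma\ne0$.

Put $G=I+J^TWJ$ and $S=G^{-1}J^TW$. The matrix $S$ maps $r$ to $u$, so $\|S\|\le C\sqrt{w_l}$ by \eqref{eq:energy}. Differentiating the normal equation gives
\begin{equation*}
D_qu_w=G^{-1}(\mu^TD^2f)+S\big(D_qr-D^2f(u,\cdot)\big).
\end{equation*}
The second term is $o(w_l)$.

We claim that $G^{-1}$ converges to the orthogonal projector $\Pi$ onto $\ker J(\bar q)$. From $G\ge I+w_lJ^TJ$ we get $\|G^{-1}\|\le1$ and $\|JG^{-1}\|\le w_l^{-1/2}$. Thus every limit of $G^{-1}$ is symmetric and has its range in $\ker J(\bar q)$.

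Choose a row $i$ in the last block at which $\nu$ has a nonzero entry. The other $m-1$ rows of $J(\bar q)$ are independent. So each $\bar\xi\in\ker J(\bar q)$ is a limit of vectors $\xi$ annihilated by the corresponding rows of $J(q)$. Only the $i$-th entry of $J\xi$ can be nonzero, and $\mu^TJ\xi=u^T\xi$. Hence $\|J\xi\|\le C\|u\|/w_l=o(w_l^{-1/2})$, and $\xi-G^{-1}\xi=SJ\xi\to0$. This proves the claim.

It follows that $D_qu_w/w_l\to\bar\sigma\Pi(\nu^TD^2f)$. The nonzero eigenvalues of this matrix are those of $-\bar\sigma H$, so its spectral radius is positive. This contradiction proves \eqref{eq:stiff}.

\subsubsection{Volume Growth}

Fix a large $j$ and omit it from the notation. The first $L=\lceil2T/h\rceil$ steps cover $[0,T]$ and end by time $2T+h$. Consider the iteration
\begin{equation*}
q_{k+1}=\Psi_k(q_k),\qquad\Psi_k(q)=q+h\theta_ku_w(t_k,q).
\end{equation*}
Let $K$ be the number of indices $k<L$ with $q_0,\dots,q_k\in\Theta$. These include all steps used by the stopped trajectory, and $q_K\in\Theta'$ by (A6). Put $A_k=D_qu_w(t_k,q_k)$.

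The equations $\Psi_k(q)=q'$ with $q\in\Theta$ belong to one definable family. Its parameters are $q'$, the step size, the weights, and the vectors $\dot p_a+k_ap_a$. By Lemma \ref{lem:tame}, each equation has at most $B$ solutions with $\det D\Psi_k\ne0$, where $B\ge1$ is independent of these parameters. A composition of $k$ such maps therefore has at most $B^k$ regular preimages of any point.

Fix the partition, and apply the area formula on each set of initial values $\{K=k\}$. We obtain
\begin{equation*}
\int_\Theta\prod_{k<K}|\det(I+h\theta_kA_k)|\,dq_0\le LB^L\operatorname{vol}(\Theta').
\end{equation*}
By (A7) and Jensen's inequality,
\begin{equation}\label{eq:volume}
\E\sum_{k<K}\log|\det(I+h\theta_kA_k)|\le CL.
\end{equation}

For every complex number $\zeta$,
\begin{equation*}
\E\log|1+\theta_k\zeta|\ge\log^+|\zeta|-C,
\end{equation*}
where $\log^+=\max\{\log,0\}$. This is clear for $|\zeta|\le1/2$. Otherwise, use $|1+\theta_k\zeta|\ge|\zeta|\,|\theta_k+\operatorname{Re}\zeta^{-1}|$, the boundedness of the density, and the local integrability of the logarithm.

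The pair consisting of $A_k$ and the event $\{k<K\}$ is independent of $\theta_k$. We can therefore apply the last inequality, conditionally on the past, to each eigenvalue of $hA_k$. Then \eqref{eq:volume} gives
\begin{equation}\label{eq:edge}
\E\sum_{k<K}\log^+\big(h\sr(A_k)\big)\le CL.
\end{equation}

\subsubsection{Counting Steps}

Fix $\delta>0$, and let $j$ be so large that $\varepsilon(w)\le c_\delta$ and $c_\delta hw_l>1$. By \eqref{eq:stiff}, a step with $\|d_l\|\ge\delta$ has either $\|u\|>c_\delta\sqrt{w_l}$ or $\sr(A_k)\ge c_\delta w_l$.

The inequality \eqref{eq:qv} holds along the first $K$ steps, since they lie in $\Theta'$. Integrating it gives $\sum_{k<K}\|q_{k+1}-q_k\|^2\le C$. So there are at most $C/(c_\delta^2h^2w_l)$ steps of the first kind. By \eqref{eq:edge}, the expected number of the second kind is at most $CL/\log(c_\delta hw_l)$. Since $d_l$ is bounded,
\begin{equation*}
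\E\int_0^T\|d_l\|\,dt\le\delta T+\frac{C}{c_\delta^2hw_l}+\frac{C}{\log(c_\delta hw_l)}.
\end{equation*}
Letting $j\to\infty$ and then $\delta\to0$ proves \eqref{eq:noresidual}.

We have established the following description of the limits.

\begin{theorem}\label{thm:slow}
Assume (A1), (A2), (A5), and (A6). Let the weighted trajectories start in the ball $\Theta$ of Section IV-A and be stopped on $\partial\Theta$. Then they are relatively compact in the uniform norm. Let $q$ be a limit, considered until it reaches $\partial\Theta$. Then $y=f\circ q$ is Lipschitz, and there are bounded measurable functions $\sigma$ and $\Gamma\ge0$, vanishing outside contact, with $J(q)\Gamma=0$, such that \eqref{eq:limit} holds a.e.\ and \eqref{eq:balance} holds a.e.\ at contact. Moreover:
\begin{enumerate}
\item If $\limsup_jh_jw_l^j\le\kappa<\infty$, then $\Gamma=0$ at a.e.\ contact time with $\kappa\Lambda\rho\le2$. If this inequality holds at all contact times, then $q$ is a prioritized trajectory. The constant $2$ is sharp.
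\item If (A7) holds and $h_jw_l^j\to\infty$, then \eqref{eq:noresidual} holds. Consequently, every subsequence has a further subsequence along which, almost surely, every limit satisfies \eqref{eq:limit} and \eqref{eq:balance} with $\sigma=0$.
\end{enumerate}
\end{theorem}

\section{Loss of Priority}

\subsection{Reflected Task Trajectories}

Let $b$ be a smooth vector field along $\{s=0\}$ with $\nu^Tb=-1$. A Lipschitz curve $y$ in $f(\Theta)$ is \emph{reflected along $b$} if, for some measurable $\gamma$,
\begin{equation}\label{eq:reflected}
\dot y=r(t,y)+\gamma\,b(y),\qquad\gamma\ge0,\qquad\gamma\,s(y)=0
\end{equation}
a.e. This is a Skorokhod problem with oblique reflection \cite{LionsSznitman}.

Its solution is determined by its initial value. To see this, choose local coordinates $(\pi,s)$ with $D\pi\,b=0$ on $\{s=0\}$. Then $\dot\pi=D\pi\,r$ and $\dot s=Ds\,r+\gamma$. The conditions on $\gamma$, together with $s\ge0$, give the one-dimensional reflection formula
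\begin{equation*}
s(t)=X(t)+\max_{0\le\tau\le t}\max\{0,-X(\tau)\},
\end{equation*}
where $X(t)=s(0)+\int_0^tDs\,r$. This formula is Lipschitz in $X$ for the uniform norm, so Gronwall's inequality gives uniqueness.

By \eqref{eq:pikfold}, priority calls for reflection along $-\nu^0$. To identify the other direction, assume that
\assume{8}{there is a smooth field $g$ along $\{s=0\}$ with $D^2f(q)(\xi,\xi)=H(\xi,\xi)\,g(f(q))$ for all $q\in\Sigma\cap\Theta$ and $\xi\in\ker J(q)$.}
Then $\nu^Tg=-1$. Condition (A8) is automatic when $m=n$, because the kernel is one-dimensional.

\begin{corollary}\label{cor:reflection}
Under the hypotheses of Theorem \ref{thm:slow}, let $q^j(0)\to q_0$ (almost surely, in the random case). In each part below, suppose that the stated reflected trajectory $y$ from $f(q_0)$ exists on $[0,T]$ and avoids $f(\partial\Theta)$.
\begin{enumerate}
\item Let $\limsup_jh_jw_l^j\le\kappa<\infty$, with $\rho\ge0$ and $\kappa\Lambda\rho\le2$ on $[0,T]\times(\Sigma\cap\Theta)$. Then $f\circ q^j$ converges uniformly to the trajectory reflected along $-\nu^0$.
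\item Let (A7) and (A8) hold, and let $h_jw_l^j\to\infty$. Then $f\circ q^j$ converges uniformly in probability to the trajectory reflected along $g$.
\end{enumerate}
\end{corollary}
\begin{proof}
In part 1, Theorem \ref{thm:slow} shows that every limit satisfies \eqref{eq:reflected} with $b=-\nu^0$ and with $\gamma=\rho$ at contact. In part 2, along the subsequences given by that theorem, almost surely every limit satisfies \eqref{eq:reflected} with $b=g$ and $\gamma=H[\Gamma]/2$. By uniqueness, the limit task trajectory equals $y$ until the joint trajectory reaches $\partial\Theta$. Since $y$ avoids $f(\partial\Theta)$, this does not happen on $[0,T]$. Convergence of the whole sequence follows from the subsequence criterion.
\end{proof}

In part 2, the task errors $e_a=p_a-y_a$ obey
\begin{equation}\label{eq:error}
\dot e_a=-k_ae_a-\rho\,g_a
\end{equation}
at a.e.\ contact time. Every higher task with $D^2f_a(\xi,\xi)\ne0$ is disturbed in proportion to the conflict. Neither the weights nor the sampling period appear in \eqref{eq:error}, and the direction of $g$ depends only on the kinematics.

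Imposing the higher tasks exactly does not remove the disturbance. Consider the law that minimizes $w_l\|r_l-J_lv\|^2+\|v\|^2$ subject to $J_av=r_a$ for all $a<l$. It is obtained from
\begin{equation*}
u_w=J^T(JJ^T+W^{-1})^{-1}r
\end{equation*}
by setting $w_a^{-1}=0$ for $a<l$, and the inverse remains regular on $\Theta'$. By Gronwall's inequality, for each $j$ we can choose the higher weights so large that the two laws generate trajectories within $1/j$ of each other, for all initial values and partitions, as long as the weighted one stays in $\Theta$. The constrained law therefore has the same limits in Corollary \ref{cor:reflection}. In terms of its damping constant $\lambda=w_l^{-1/2}$, part 2 describes the range $\lambda^2\ll h\ll\lambda$.

\subsection{Effect on a Planar Arm}

Consider a planar arm with $n\ge2$ links of lengths $\ell_i$ and reach $R=\sum_i\ell_i$. Its tip position is
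\begin{equation*}
f(q)=\sum_{i=1}^n\ell_i(\cos\vartheta_i,\sin\vartheta_i),\qquad\vartheta_i=q_1+\dots+q_i.
\end{equation*}
Give the horizontal coordinate priority over the vertical one. At a stretched configuration with common angle $\vartheta$,
\begin{equation*}
D^2f(\xi,\xi)=-\sum_{i=1}^n\ell_i(\xi_1+\dots+\xi_i)^2\,(\cos\vartheta,\sin\vartheta).
\end{equation*}
If $\sin\vartheta\ne0$, then (A5) and (A8) hold, even for a redundant arm. The direction $-\nu^0$ is vertical, whereas $g$ is radial.

Let $k_1=k_2>0$, and let $p$ be a constant target just beyond the reach, near $f(q^*)$. The prioritized limit equation has a rest point with $y_1=p_1$, so the first task is achieved. The limit equation of Corollary \ref{cor:reflection}, part 2, has instead the rest point $Rp/\|p\|$, where
\begin{equation*}
e_1=p_1\big(1-R/\|p\|\big).
\end{equation*}
This is the reachable point nearest to the target, which equal task weights would have selected.

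\section{Conclusion}

For analytic tasks with generic singularities, bounded weighted trajectories converge along subsequences to prioritized trajectories when the weight ratios diverge and $hw_1\to0$, and this sampling condition cannot be weakened for the class as a whole. Without genericity, the corresponding statement holds in task space down to the first singular level. At a definite fold of the last task, we found the sharp threshold up to which priority survives. Far above this threshold, with $h^2w_l\to0$ and random sampling, the conflict is absorbed entirely by oscillation. For nonredundant systems and stretched planar arms, the limit is then a reflection along a direction fixed by the kinematics alone.

The results do not describe the tasks below a singular level when (A4) fails. The slow-sampling limits at more degenerate singularities, or at conflicts above the last level, also remain open.

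\begin{thebibliography}{99}
\bibitem{Nakamura} Y. Nakamura, H. Hanafusa, and T. Yoshikawa, ``Task-priority based redundancy control of robot manipulators,'' \emph{Int. J. Robot. Res.}, vol. 6, no. 2, 1987.
\bibitem{Siciliano} B. Siciliano and J.-J. E. Slotine, ``A general framework for managing multiple tasks in highly redundant robotic systems,'' in \emph{Proc. Int. Conf. Advanced Robotics}, 1991.
\bibitem{VanLoan} C. Van Loan, ``On the method of weighting for equality-constrained least-squares problems,'' \emph{SIAM J. Numer. Anal.}, vol. 22, no. 5, 1985.
\bibitem{Chiaverini} S. Chiaverini, ``Singularity-robust task-priority redundancy resolution for real-time kinematic control of robot manipulators,'' \emph{IEEE Trans. Robot. Autom.}, vol. 13, no. 3, 1997.
\bibitem{Antonelli} G. Antonelli, ``Stability analysis for prioritized closed-loop inverse kinematic algorithms for redundant robotic systems,'' \emph{IEEE Trans. Robot.}, vol. 25, no. 5, 2009.
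\bibitem{Falco} P. Falco and C. Natale, ``On the stability of closed-loop inverse kinematics algorithms for redundant robots,'' \emph{IEEE Trans. Robot.}, vol. 27, no. 4, 2011.
\bibitem{AnNonsmooth} S. An and D. Lee, ``Prioritized inverse kinematics: Nonsmoothness, trajectory existence, task convergence, stability,'' arXiv:1905.03416, 2019.
\bibitem{An} S. An and D. Lee, ``Prioritized inverse kinematics: Desired task trajectories in nonsingular task spaces,'' arXiv:1910.10300, 2019.
\bibitem{Bouyarmane} K. Bouyarmane and A. Kheddar, ``On weight-prioritized multitask control of humanoid robots,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 6, 2018.
\bibitem{Sugihara} T. Sugihara, ``Solvability-unconcerned inverse kinematics by the Levenberg--Marquardt method,'' \emph{IEEE Trans. Robot.}, vol. 27, no. 5, 2011.
\bibitem{Pfeiffer} K. Pfeiffer, A. Escande, P. Gergondet, and A. Kheddar, ``The hierarchical Newton's method for numerically stable prioritized dynamic control,'' arXiv:2303.04428, 2023.
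\bibitem{Davis} D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, ``Stochastic subgradient method converges on tame functions,'' \emph{Found. Comput. Math.}, vol. 20, 2020.
\bibitem{Bornemann} F. Bornemann, \emph{Homogenization in Time of Singularly Perturbed Mechanical Systems}, Lecture Notes in Math. 1687. Springer, 1998.
\bibitem{Cohen} J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee, ``Understanding optimization in deep learning with central flows,'' in \emph{Proc. Int. Conf. Learning Representations}, 2025.
\bibitem{Ruelle} D. Ruelle, ``Positivity of entropy production in nonequilibrium statistical mechanics,'' \emph{J. Stat. Phys.}, vol. 85, 1996.
\bibitem{DriesMiller} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, no. 2, 1996.
\bibitem{LionsSznitman} P.-L. Lions and A.-S. Sznitman, ``Stochastic differential equations with reflecting boundary conditions,'' \emph{Commun. Pure Appl. Math.}, vol. 37, 1984.
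\end{thebibliography}

\end{document}
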